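# Rational Consensus in Asynchronous Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary consensus among $n$ agents in an asynchronous message-passing system with up to $f$ crashes, where $1\le f<n/2$. Each agent wants its own initial value to be decided, and considers a failure of consensus no better than consensus on the other value. Agents have no clocks, channels are private, and the schedule is fixed in advance.

We show that no consensus protocol, even a randomized or unfair one, is an ex post Nash equilibrium, and we determine up to a constant factor how close a protocol can come. Against coalitions of size $k<(n-f)/2$, the least achievable gain from deviating is
$$\Theta\left(\min\left\{1,\ \frac{kf}{n(n-2f)}\right\}\right).$$
The lower bound holds however long the protocol runs, and the deviators need only wait. The upper bound holds against arbitrary deviations.

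We also answer a question of Halpern and Vilaça. An $\epsilon$-Nash equilibrium exists for every $\epsilon>0$ and every prior on schedules, crashes and preferences if and only if $n\ge 2f+2$. The "only if" direction assumes that messages in transit from a crashed agent can be lost. Our protocols need no cryptographic assumptions, but may use exponential communication.

## 1 Introduction

The consensus protocols used in practice cannot rely on messages arriving on time. Fischer, Lynch, and Paterson [10] showed that without such a guarantee, one crash defeats every deterministic protocol. Their result can be circumvented by randomization [5] or by eventual synchrony [9], provided that fewer than half of the agents crash [6]. Both remedies assume that the agents do not care which value is chosen. We ask what can be achieved when they do.

Halpern and Vilaça [13] studied this question for synchronous systems. They proved that no fair consensus protocol is an *ex post* Nash equilibrium, that is, an equilibrium for each fixed choice of crashes and preferences. They then gave an equilibrium relative to a prior $\pi$ on crashes and preferences, under two assumptions on $\pi$. They left the asynchronous case open, suggesting that an $\epsilon$-equilibrium relative to a prior might exist there.

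Other work that combines preferences over the decision with crash or omission failures is also synchronous. Bei, Chen, and Zhang [4] treat agents who never put consensus at risk, Clementi et al. [7] treat gossip networks, and Zhang, Shen, and Zhao [22] treat omissions. The asynchronous results on rational leader election and consensus in [2, 14, 21] assume that nobody crashes. Abraham, Dolev, Geffner, and Halpern [1] show how to implement a mediator asynchronously, but they start from a robust equilibrium of the mediated game. For consensus, the existence of an equilibrium is the point at issue. Ranchal-Pedrosa and Gramoli [20] allow both crashes and unknown delays, but their agents profit from disagreement and have no preference among values. We know of no earlier bounds on how much an agent can gain by steering asynchronous crash-tolerant consensus toward its own value.

The synchronous protocols deter deviations by threatening to detect them. In an asynchronous system there is a deviation that can never be detected, namely waiting. Our first result (Theorem 1) is that every protocol rewards it. There is always a crash-free situation in which some agent, just by waiting, raises the probability of its value by more than $f/(n(n-2f))$. Unlike the impossibility result of [13], this needs no fairness assumption, and it excludes approximate equilibria regardless of running time.

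Our main result is that this bound and its analogue for coalitions are tight (Theorems 2 and 3). For binary values, a schedule fixed in advance, and coalitions of size $k<(n-f)/2$, the best possible ex post guarantee is
$$\epsilon^*(n,f,k)=\Theta\left(\min\left\{1,\ \frac{kf}{n(n-2f)}\right\}\right).$$
For a single deviator, this is $\Theta(1/n^2)$ with one crash, $\Theta(1/n)$ with $n/3$ crashes, and $\Theta(1)$ when $n=2f+1$. So when crashes are few, everything an agent can do to the protocol is worth much less than one vote. As $f$ approaches $n/2$, incentives degrade gradually, until consensus itself becomes impossible.

The upper bound is the harder half. A single agent can withhold the one message that many others are waiting for, and so change the timing of the whole run. We control this by running a logical clock for every quorum size at once. No matter how many rounds pass, $k$ deviators can move the clock for quorum size $q$ only between the undisturbed clocks for $q-k$ and $q+k$. Averaging over a range of quorum sizes then makes their influence telescope.

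Finally, we turn to priors (Theorems 4 and 5). If $n\ge 2f+2$, then for every prior and every $\epsilon>0$ there is an $\epsilon$-Nash equilibrium, and it is nearly fair with high probability. We make no assumption on the prior. If $n=2f+1$ and a crashed agent's messages in transit can be lost, then for some prior no $\epsilon<1/2$ is achievable.

Section 2 gives the model, Section 3 contains the results, and Section 4 discusses the assumptions.

## 2 Model

The set of agents is $N=\{0,\dots,n-1\}$. Throughout, $1\le f<n/2$, $k\ge1$, and
$$\Delta=n-2f.$$
Any two sets of $n-f$ agents have at least $\Delta$ members in common. Channels are private, and the recipient of a message knows who sent it.

Time ranges over the positive integers. A *schedule* gives each agent an infinite set of times at which it takes a step. For all agents $i,j$ (possibly equal) and each step time $t$ of $i$, it also gives a delivery time $d_{ij}(t)\in\{t+1,t+2,\dots\}\cup\{\infty\}$. A message sent by $i$ to $j$ at time $t$ is received at $j$'s first step at or after $d_{ij}(t)$. In a step, an agent receives a multiset of messages, computes (possibly at random), sends at most one message of any length to each agent, and may decide. It decides at most once and keeps running afterwards. An agent can count its own steps, but it does not see the time.

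Agent $i$ is *correct* if all the $d_{ij}(t)$ are finite, and *faulty* if only finitely many are. We require that every agent be correct or faulty, and that at most $f$ be faulty. Thus a crashed agent is represented as one that nobody hears from any more. Letting it continue to take steps and receive messages is a convenience that correct agents cannot observe.

A *context* $\gamma$ consists of a schedule and a vector $\vec v\in\{0,1\}^n$ of initial preferences. Like the failure pattern in [13], the schedule does not depend on what the agents do. A protocol *solves consensus* if in every context the following hold with probability 1.

- **Termination:** Every correct agent decides.
- **Agreement:** All correct agents decide the same value.
- **Validity:** That value is some agent's initial preference.

We use the utilities of [13], rescaled. Agent $i$ gets $1$ if all correct agents decide $v_i$, gets $0$ if they all decide $1-v_i$, and gets some $\beta_i\le0$ otherwise. Our results hold for every choice of the $\beta_i$.

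A coalition $K$ may use any joint strategy. Its members may know the context and may pool their information instantly. Agents outside $K$ follow the protocol and are called *honest*, whether correct or faulty. The coalition *gains more than $\epsilon$* in context $\gamma$ if its strategy raises every member's expected utility in $\gamma$ by more than $\epsilon$.

The utilities of two agents with opposite preferences sum to at most 1, and to exactly 1 when consensus is reached. So only a coalition with a common preference $b$ can gain. Its gain is at most the increase in the probability that all correct agents decide $b$, with equality if consensus is still certain.

A protocol is an *$\epsilon$–$(k,f)$-equilibrium* if no coalition of at most $k$ agents gains more than $\epsilon$ in any context. For $k=1$ this is the $\epsilon$–$f$-Nash equilibrium of [13], and for $\epsilon=0$ it is ex post equilibrium. Let $\epsilon^*(n,f,k)$ be the infimum of the $\epsilon$ for which some protocol that solves consensus is an $\epsilon$–$(k,f)$-equilibrium.

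A *prior* $\pi$ is a probability measure on contexts, with the product $\sigma$-algebra. A protocol is an *$\epsilon$–$\pi$-Nash equilibrium* if no single agent can raise its expected utility by more than $\epsilon$ when the context is drawn from $\pi$.

We use one published result as a black box.

**Fact** (Ben-Or [5], with the proof in [3] and the reduction in [18]). *If $f<n/2$, then for every finite set of possible proposals there is a randomized asynchronous protocol with the following property. Suppose that nobody deviates, at most $f$ agents crash, and every correct agent eventually makes a proposal. Then, under any scheduler, with probability 1 all correct agents obtain the same output, and this output was proposed by some agent.*

We call this *ordinary consensus*. We assume nothing about its outputs when agents deviate.

## 3 Possibility and Impossibility Results for Asynchronous Consensus

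### 3.1 An Impossibility Result

A *waiting strategy* is given by a number $T\ge0$ and a set $G$ of agents. The deviator does nothing in its first $T$ steps except store messages. It starts the protocol at step $T+1$ and hands it the stored messages, except that it holds back all messages from $G$ until step $2T+1$. This is exactly how an honest agent would behave under a slower schedule. So waiting cannot be detected, and it never endangers consensus.

**Theorem 1.** *For every protocol that solves consensus, there is a context without faulty agents in which some coalition of at most $k$ agents, using waiting strategies, gains more than*
$$\frac{kf}{n(\Delta+2k-2)}.$$
*In particular, no protocol that solves consensus is an ex post Nash equilibrium.*

The proof combines a hybrid argument, as in [4, 13], with the observation in [10] that steps of disjoint groups commute. The new point is to split the intersection of two quorums according to preference.

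*Proof.* Let $\epsilon\ge0$ be the supremum of the gains that such coalitions get by waiting in contexts without faulty agents. Let $p(\gamma)$ be the probability of consensus on 1 in $\gamma$ when nobody deviates.

For a set $A$ of $f$ agents, let $\mathit{sync}(A,\vec v)$ be the following context with preferences $\vec v$. Everyone steps at every time, all messages from $A$ are lost, and all other messages take one time unit. Write $p(A,\vec v)$ for $p(\mathit{sync}(A,\vec v))$. This number does not depend on the preferences of the agents in $A$. We claim that if $A$ and $B$ are disjoint sets of $f$ agents, then
$$p(A,\vec v)\le p(B,\vec v)+\frac{\Delta+2k-2}{k}\,\epsilon. \tag{1}$$

Let $M=N\setminus(A\cup B)$, so $|M|=\Delta$. Let $M_b$ consist of the members of $M$ that prefer $b$. Partition $N$ into
$$G_0=A\cup M_0,\qquad G_1=B\cup M_1.$$
Fix $\eta>0$. Choose $T$ so that in each of $\mathit{sync}(A,\vec v)$ and $\mathit{sync}(B,\vec v)$, all correct agents decide by time $T$ with probability at least $1-\eta$. For $J\subseteq M_1$, define a context $\gamma_1(J)$ with preferences $\vec v$ and no faulty agents.

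- At times $1,\dots,T$, exactly the agents in $(A\cup M)\setminus J$ step.
- At times $T+1,\dots,2T$, exactly the agents in $G_1$ step.
- At all later times, everyone steps.
- A message sent by $G_0$ to $B\cup J$ at a time $t\le T$ has delivery time $2T+1$. Every other message sent at time $t$ has delivery time $t+1$.

Up to time $T$, the agents in $A\cup M$ cannot distinguish $\gamma_1(\emptyset)$ from $\mathit{sync}(B,\vec v)$. By Agreement, $p(\gamma_1(\emptyset))\le p(B,\vec v)+\eta$.

Now let $K\subseteq M_1\setminus J$ have at most $k$ members. In $\gamma_1(J)$ they step at every time. If they use the waiting strategy given by $T$ and $G_0$, the result is precisely an execution of the protocol in $\gamma_1(J\cup K)$. They all prefer 1, so $p(\gamma_1(J\cup K))\le p(\gamma_1(J))+\epsilon$. Adding the members of $M_1$ to $J$ in groups of at most $k$, we get
$$p(\gamma_1(M_1))\le p(B,\vec v)+\eta+\lceil |M_1|/k\rceil\,\epsilon .$$

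Define $\gamma_0(J)$ for $J\subseteq M_0$ in the same way, exchanging $A$ with $B$ and 0 with 1. These deviators prefer 0, so
$$p(\gamma_0(M_0))\ge p(A,\vec v)-\eta-\lceil |M_0|/k\rceil\,\epsilon .$$

No agent can distinguish $\gamma_1(M_1)$ from $\gamma_0(M_0)$. In both, each of $G_0$ and $G_1$ runs in isolation and in lockstep for $T$ steps. At its step $T+1$, each agent receives everything outstanding, and from then on everyone runs in lockstep. The two contexts differ only in which group goes first. Hence they have the same value of $p$. Since $\lceil |M_0|/k\rceil+\lceil |M_1|/k\rceil\le(\Delta+2k-2)/k$ and $\eta$ is arbitrary, (1) follows.

Let $m=\lceil n/f\rceil$. For $1\le t\le m$, let $A_t=\{(t-1)f,\dots,tf-1\}$, with identifiers taken modulo $n$. These sets cover $N$, and consecutive ones are disjoint. Let $\vec v^{\,t}$ be 1 exactly on $A_1\cup\dots\cup A_t$.

By Validity, $p(A_1,\vec v^{\,1})=p(A_1,\vec 0)=0$ and $p(A_m,\vec v^{\,m})=1$. By (1),
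$$p(A_{t+1},\vec v^{\,t+1})=p(A_{t+1},\vec v^{\,t})\le p(A_t,\vec v^{\,t})+\frac{\Delta+2k-2}{k}\,\epsilon .$$
Thus $1\le(m-1)(\Delta+2k-2)\epsilon/k$. The theorem follows because $m-1<n/f$. ∎

Every context in this proof is eventually synchronous. So the bound also applies to protocols that are required to work only when steps and messages eventually become synchronous. Since waiting preserves consensus in every context, it also applies to agents who, as in [4], will take no risk of disagreement.

### 3.2 Obtaining an Optimal Approximate Equilibrium

In this subsection we assume that
$$k<\Delta\qquad\text{and}\qquad 2k<n-f. \tag{2}$$
Our protocols have two parts. Each agent first computes an estimate in $[0,1]$ of the support for value 1. A procedure Round then turns the estimates into a common bit. The two parts run side by side, with their messages bundled together, and the first part never reads the state of Round.

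#### 3.2.1 From estimates to a decision

**Lemma 1.** *Assume (2). For every $\eta>0$ there is a procedure Round, to which each agent $i$ may supply an input $x_i\in[0,1]$ at any step, such that the following hold in every context.*

*(a) If nobody deviates and every correct agent supplies an input, then with probability 1 all correct agents decide the same bit. If all inputs equal $b\in\{0,1\}$, that bit is $b$.*

*(b) Suppose that at most $k$ agents (possibly none) deviate, and that the inputs supplied by honest agents always lie in a fixed interval $[p,p']$. Then the probability that some honest agent decides 1 is at most $p'+\eta$, and the probability that some honest agent decides 0 is at most $1-p+\eta$.*

Deviators may be able to block the procedure, but that does not help them. The construction is assembled from known tools: replicated secret sharing [15], check vectors [19], comparison with a common random threshold [11], and the echo rule of [17]. We give it in full because we need it under the thresholds (2).

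*Proof.* Let $Q$ be a prime with $(1+n3^n)/Q\le\eta$. Shares, pads and checks are computed modulo $Q$. Each agent starts the following at its first step. All random values are uniform and independent.

1. *Setup.* An independent setup is run for each set $C$ of $n-f$ agents. For each $k$-element set $X\subset C$:
   - The least member of $C\setminus X$ picks a *share* $r_X$ and sends it to all of $C\setminus X$. Each member of $C\setminus X$ echoes its copy to all of $C\setminus X$.
   - For each $w\in C\setminus X$ and $i\in X$, agent $w$ picks a key $a$ and a *pad* $e$. It sends $e$ to all of $C\setminus X$. Using its own copy of $r_X$, it sends the *check* $(a,\ a r_X+e)$ to $i$.

   A member of $C$ sends READY$(C)$ to everyone once it has received all the setup messages due to it and all echoes agree with its own copies.

2. *Selection.* An agent proposes to ordinary consensus the first $C$ for which it has READY$(C)$ from all members of $C$. On obtaining an output $C$, it sends CONFIRM$(C)$ to everyone. It confirms only once.

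3. *Opening.* A member $i$ of $C$ *opens* $C$ once it has sent READY$(C)$ and has CONFIRM$(C)$ from $n-f$ agents. It sends all its shares and pads for $C$ to the members of $C$. For each $X\ni i$, it then takes the first opening that it receives from a member of $C\setminus X$. When it has all of these, it tests each claimed share and its pads against all its checks for that $X$. If every test succeeds, it sends COIN$(\sum_X r_X)$ to everyone. It does not try again.

4. *Rounding.* Once agent $i$ has its input $x_i$ and has the same message COIN$(U)$ from $k+1$ agents, with $U\in\{0,\dots,Q-1\}$, it sets $b_i=1$ if $U<Qx_i$ and $b_i=0$ otherwise.

5. *Decision.* Agent $i$ sends VOUCH$(b)$ to everyone if $b=b_i$ or if it has VOUCH$(b)$ from $k+1$ agents. It proposes to a second ordinary consensus the first bit for which it has $n-f$ vouchers. If that consensus outputs $b$, it decides $b$ as soon as it has $k+1$ vouchers for $b$.

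For (a), the setup for a set of $n-f$ correct agents completes, so every correct agent makes a proposal in step 2. They all obtain the same set $C$. Since $C$ was proposed, all its members sent READY$(C)$. At least $\Delta\ge k+1$ of them are correct, and these open $C$. Each $X$ omits one of them, so they all learn every share and send the same COIN message. Hence every correct agent obtains a bit.

Since $n-f\ge2k+1$, some bit is held by $k+1$ correct agents, and then all correct agents vouch for it. So all correct agents make a proposal in step 5. The output had $n-f$ vouchers, of which at least $k+1$ are correct. Therefore all correct agents decide it. If all inputs equal $b\in\{0,1\}$, nobody ever vouches for $1-b$.

For (b), let $K$ be the set of deviators, and regard all random choices, including those of $K$, as made in advance. Let $E_C$ be the event that some honest agent opens $C$. Two sets of $n-f$ confirmers share an honest agent, because $\Delta>k$. So the events $E_C$ are disjoint.

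Each set $C\setminus X$ has more than $k$ members. Let $w_X$ be its least honest member, and let $r_X^*$ be the copy of $r_X$ held by $w_X$. The first honest agent to open $C$ has received an echo or a check from each $w_X$, so all the $r_X^*$ are fixed before that step. On $E_C$ put $U^*=\sum_X r_X^*$. If no $E_C$ occurs, let $U^*$ be a fresh uniform value.

We claim that $U^*$ is uniform. Fix $C$ and a $k$-element set $X\subset C$ containing $K\cap C$. All members of $C\setminus X$ are honest. Given $\lambda$, add $\lambda$ to $r_X$, and replace each pad $e$ for $X$ by $e-a\lambda$, where $a$ is the corresponding key. This map on random choices preserves probability and leaves every check unchanged. Until an honest agent opens $C$, it changes only the shares and pads exchanged inside $C\setminus X$, and the echoes there still agree. So it preserves $E_C$ and all the other $r^*_{X'}$, and it adds $\lambda$ to $U^*$. Hence $U^*$ is uniform conditional on each $E_C$, which proves the claim.

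Next consider an honest agent $i$ that opens $C$. If $i\notin X$, the echo test ensures that its copy of $r_X$ is $r_X^*$. If $i\in X$, it accepts a share $r\ne r_X^*$ only if $ar+e'=ar_X^*+e$. Here $a$ and $e$ are the key and pad chosen by $w_X$ for $i$, and $e'$ is the claimed pad. Until $i$ performs its tests, $a$ affects nothing but the check stored by $i$. So this equation holds with probability at most $1/Q$. There are at most $n3^n$ triples $(C,X,i)$. Thus, except with probability $n3^n/Q$, all honest COIN messages carry $U^*$, and every honest agent that reaches step 4 uses $U^*$.

If an honest agent decides $b$, then some honest agent vouched for $b$, and the first to do so had $b_i=b$. Outside the exceptional event, deciding 1 therefore requires $U^*<Qp'$, and deciding 0 requires $U^*\ge Qp$. These events have probability at most $p'+1/Q$ and $1-p$, respectively. ∎

We use the lemma as follows. Fix a context. Suppose that all inputs to Round lie in $[p,p+D]$ when nobody deviates, and that a coalition preferring 1 cannot push any honest input above $p+D+\delta$. Then 1 is decided with probability at least $p-\eta$ without the deviation, and at most $p+D+\delta+\eta$ with it. So
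$$\text{gain}\ \le\ D+\delta+2\eta. \tag{3}$$
Lemma 1(b) and all our rules for computing estimates are symmetric under $x\mapsto1-x$. It therefore suffices from now on to consider coalitions that prefer 1.

#### 3.2.2 A naive protocol

Let $g$ be an integer with $f\le g<n/2$. Each agent sends its preference to everyone at every step. It orders the senders by the step at which it first receives a preference from them, breaking ties by identifier. Its *first estimate* is the mean preference of the first $n-g$ senders. Let $y_u^0$ be the first estimate of agent $u$ when nobody deviates. This number is determined by the context, and it exists for faulty agents too.

**Lemma 2.** *Each $y_u^0$ is within $g/n$ of the fraction of agents that prefer 1, and any two of these numbers differ by at most $g/(n-g)$. If a coalition that prefers 1 deviates, then the first estimate of an honest agent $u$, if it computes one, is at most $y_u^0$.*

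*Proof.* Each estimate omits exactly $g$ agents, which gives the first two claims. Without a deviation every agent sends at every step, so a deviator cannot be heard earlier than it would have been. Honest agents are heard at the same times as before. So no honest agent moves later in $u$'s order. Every agent that prefers 0 is honest, so every 0 that was counted is still counted. ∎

The *naive protocol* takes $g=f$ and passes the first estimate to Round. By (3) with $\delta=0$, no coalition gains more than $f/(n-f)+2\eta$. This is optimal up to a constant factor when $k$ is comparable to $\Delta$, but not when $k$ is small.

It is natural to try to improve it by having the agents exchange estimates and average the first $n-f$ that arrive. To see the difficulty, suppose that a deviator withholds its preference from $f$ agents with low estimates. If the next message to each of them is slow, their estimates are late and everybody leaves them out. One deviator has then removed $f$ terms from the average. Moreover, it has changed the timing of every later exchange. We need a rule under which $k$ deviators affect only about $k$ terms.

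#### 3.2.3 An optimal protocol

Assume now that $k\le\Delta/8$, and put
$$R=\lfloor\Delta/8\rfloor,\qquad \mu=\min\{f,\Delta/4\},\qquad L=\lceil2\log_2n\rceil,$$
$$W_\ell=\left\lfloor\frac{\mu}{8}\left(\frac34\right)^{\ell-1}\right\rfloor\ \ (1\le\ell\le L),\qquad g=f+2\sum_{\ell=1}^{L}W_\ell .$$
Then $g\le f+\mu$, and so
$$k\le R,\qquad R\ge\Delta/16,\qquad g\le2f,\qquad n-2g\ge\Delta/2\ge4R. \tag{4}$$
Define $q_0=n-g$, $c_\ell=q_{\ell-1}+W_\ell$, and $q_\ell=c_\ell+W_\ell$. Thus $q_L=n-f$. Level $\ell$ of the protocol uses the quorum sizes from $q_{\ell-1}$ to $q_\ell$, a range centered at $c_\ell$.

**Clocks.** For every integer $q$, the agents run a logical clock with quorum size $q$. Each is a threshold clock of the kind studied by Ford [12].

- An agent reaches every *tick* $(0,q)$ at its first step.
- For $0\le\ell\le L$, it reaches tick $(\ell+1,q)$ at the first step by which at least $q$ agents have reported to it that they reached $(\ell,q)$.

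A report of $(\ell,q)$ counts as a report of $(\ell,q')$ for all $q'\le q$. So an agent reaches $(\ell,q')$ no later than $(\ell,q)$, and one integer per level describes its clocks.

**Averages.** Given values $y_w$ for $w\in S$, let $\mathrm{lo}_h(y,S)$ and $\mathrm{hi}_h(y,S)$ be the $h$th smallest and the $h$th largest of them. Define
$$\mathrm{Lo}(y,S)=\frac1R\sum_{h=R+1}^{2R}\mathrm{lo}_h(y,S),\qquad \mathrm{Hi}(y,S)=\frac1R\sum_{h=R+1}^{2R}\mathrm{hi}_h(y,S),$$
and let $\Phi=(\mathrm{Lo}+\mathrm{Hi})/2$. This is the trimmed midpoint used in approximate agreement (cf. [8]), averaged over the amount of trimming.

**The protocol.** Agent $u$ acts as follows.

1. At the end of every step, it sends everyone its *status*: its preference, the ticks it has reached, and the estimates it has computed.
2. It ignores a status unless that status contains a preference and, for each $0\le\ell\le L$ such that it reports $(\ell+1,q_\ell)$, a level-$\ell$ estimate in $[0,1]$. Every accepted status counts as reporting all ticks $(0,q)$. For each sender, $u$ keeps the first preference and the first estimate of each level.
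3. On reaching $(1,q_0)$, it takes its first estimate (Section 3.2.2) as its level-0 estimate.
4. For $1\le\ell\le L$ and $0\le s\le W_\ell$, it records the set $S^\ell_u(s)$ of agents that have reported $(\ell,c_\ell-s)$ by the step at which $u$ reaches $(\ell+1,c_\ell+s)$.
5. On reaching $(\ell+1,q_\ell)$, where $1\le \ell\le L$, it computes its level-$\ell$ estimate
$$\frac1{W_\ell+1}\sum_{s=0}^{W_\ell}\Phi\big(z,S_u^\ell(s)\big),$$
where $z_w$ is the level-$(\ell-1)$ estimate received from $w$.
6. It supplies its level-$L$ estimate to Round.

Step 5 is well defined even if others deviate. Since $c_\ell+s\le q_\ell$, all the sets have been recorded. Since $c_\ell-s\ge q_{\ell-1}$, all their members have supplied level-$(\ell-1)$ estimates. Also, $S_u^\ell(s)$ contains the agents whose reports of $(\ell,c_\ell+s)$ triggered the tick, so
$$|S_u^\ell(s)|\ge n-g. \tag{5}$$

In step 4, the two quorum sizes move in opposite directions. As $s$ grows, the report is sent earlier and the deadline comes later. So the sets increase with $s$, and we shall see that a deviation can only shift this sequence by $k$ places.

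Fix a context, and call the execution of steps 1–5 in which nobody deviates the *reference run*. It is deterministic. By induction on $\ell$, every agent, correct or not, reaches every tick $(\ell,q)$ with $q\le n-f$ in this run. Thus every agent $u$ computes an estimate $y_u^\ell$ at every level. Let
$$D_\ell=\max_uy_u^\ell-\min_uy_u^\ell,\qquad \theta=\min\{1,g/R\}.$$

We repeatedly use the following telescoping bound. If the numbers $\alpha_h$ lie in an interval of length $D$, then
$$\Big|\sum_{h=R+1}^{2R}(\alpha_{h+j}-\alpha_h)\Big|\le\min\{|j|,R\}\,D. \tag{6}$$

**Lemma 3.** *Let the values $y_w$, $w\in N$, lie in an interval of length $D$, and let $S,S'\subseteq N$ each have at least $n-g$ members. Then*

*(a) $|\mathrm{Lo}(y,S)-\mathrm{Lo}(y,S')|\le\theta D$ and $|\mathrm{Hi}(y,S)-\mathrm{Hi}(y,S')|\le\theta D$;*

*(b) $\Phi(y,S)-\Phi(y,S')\le D/2$.*

*Consequently $D_\ell\le2^{-\ell}D_0$, and $D_0\le\min\{1,4f/n\}$.*

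*Proof.* We have $\mathrm{lo}_h(y,N)\le\mathrm{lo}_h(y,S)\le\mathrm{lo}_{h+g}(y,N)$. By (6), $\mathrm{Lo}(y,S)$ lies between $\mathrm{Lo}(y,N)$ and $\mathrm{Lo}(y,N)+\theta D$. The same holds for $S'$, and the argument for $\mathrm{Hi}$ is symmetric. This proves (a).

By (4), $|S\cap S'|\ge4R$. So for $h\le2R$,
$$\mathrm{lo}_h(y,S)\le\mathrm{lo}_h(y,S\cap S')\le\mathrm{hi}_h(y,S\cap S')\le\mathrm{hi}_h(y,S').$$
Thus $\mathrm{Lo}(y,S)-\mathrm{Hi}(y,S')\le0$. Adding $\mathrm{Hi}(y,S)-\mathrm{Lo}(y,S')\le D$ gives (b).

By (b) and (5), $D_\ell\le D_{\ell-1}/2$. The bound on $D_0$ follows from Lemma 2 and (4). ∎

Now let a coalition $K$ of at most $k$ agents that prefer 1 deviate, and fix any resulting run in the same context. Let $\tau_u(\ell,q)$ be the time at which $u$ reaches $(\ell,q)$ in the reference run, and let $\tau'_u(\ell,q)$ be that time in the deviating run. Both may be $\infty$.

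Let $\rho_{wu}(t)$ be the earliest time at which, under the schedule, $u$ can receive a message sent by $w$ at time $t$ or later. It is $\infty$ if there is no such time or if $t=\infty$. The function $\rho_{wu}$ is nondecreasing and depends only on the schedule. If $w$ follows the protocol and reaches a tick at time $t$, then $u$ first gets a report of this at time $\rho_{wu}(t)$.

The next lemma is the key to the analysis. The distortion it allows does not grow with the level.

**Lemma 4.** *For every honest agent $u$ and every tick $(\ell,q)$,*
$$\tau_u(\ell,q-k)\le\tau'_u(\ell,q)\le\tau_u(\ell,q+k).$$

*Proof.* We use induction on $\ell$, for all $q$ at once. For $\ell=0$, all three times are that of $u$'s first step.

Suppose that $t=\tau_u(\ell+1,q+k)$ is finite. Then at least $q+k$ agents $w$ satisfy $\rho_{wu}(\tau_w(\ell,q+k))\le t$, and at least $q$ of them are honest. By induction, these satisfy $\rho_{wu}(\tau'_w(\ell,q))\le t$. Hence $\tau'_u(\ell+1,q)\le t$.

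Suppose that $t=\tau'_u(\ell+1,q)$ is finite. Then at least $q-k$ honest agents $w$ satisfy $\rho_{wu}(\tau'_w(\ell,q))\le t$. By induction, they satisfy $\rho_{wu}(\tau_w(\ell,q-k))\le t$. Hence $\tau_u(\ell+1,q-k)\le t$. ∎

**Lemma 5.** *Let $\delta_0=0$ and*
$$\delta_\ell=\delta_{\ell-1}+kD_{\ell-1}\left(\frac1R+\frac{\theta}{W_\ell+1}\right).$$
*If an honest agent $u$ computes a level-$\ell$ estimate in the deviating run, then that estimate is at most $y_u^\ell+\delta_\ell$.*

*Proof.* The case $\ell=0$ is Lemma 2. Let $\ell\ge1$, and abbreviate
$$y=y^{\ell-1},\quad D=D_{\ell-1},\quad \delta=\delta_{\ell-1},\quad c=c_\ell,\quad W=W_\ell.$$
Let $z_w$ be the level-$(\ell-1)$ estimate that $u$ receives from $w$ in the deviating run. By induction, $z_w\le y_w+\delta$ whenever $w$ is honest.

For every integer $s\ge0$, define
$$S(s)=\{w:\ \rho_{wu}(\tau_w(\ell,c-s))\le\tau_u(\ell+1,c+s)\},$$
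where $\infty\le\infty$ counts as true. For $s\le W$, this is the set that $u$ records in the reference run. The sets increase with $s$, so all of them have at least $n-g$ members. For $0\le s\le W$, let $S'(s)$ be the set that $u$ records in the deviating run.

If $w\in S'(s)$ is honest, then Lemma 4 gives
$$\rho_{wu}(\tau_w(\ell,c-s-k))\le\rho_{wu}(\tau'_w(\ell,c-s))\le\tau'_u(\ell+1,c+s)\le\tau_u(\ell+1,c+s+k).$$
If $s\ge k$ and $w\in S(s-k)$ is honest, it gives
$$\rho_{wu}(\tau'_w(\ell,c-s))\le\rho_{wu}(\tau_w(\ell,c-s+k))\le\tau_u(\ell+1,c+s-k)\le\tau'_u(\ell+1,c+s).$$
Put $P(s)=S(s-k)$ if $s\ge k$, and $P(s)=S'(s)$ if $s<k$. Then for all $0\le s\le W$ we have $|P(s)|\ge n-g$ and
$$P(s)\setminus K\ \subseteq\ S'(s)\setminus K\ \subseteq\ S(s+k).$$

Removing $K$ from a set changes ranks by at most $k$. So for $R<h\le2R$,
$$\mathrm{hi}_h(z,S'(s))\le\mathrm{hi}_{h-k}(z,S'(s)\setminus K)\le\delta+\mathrm{hi}_{h-k}(y,S(s+k)),$$
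$$\mathrm{lo}_h(z,S'(s))\le\mathrm{lo}_h(z,P(s)\setminus K)\le\delta+\mathrm{lo}_{h+k}(y,P(s)).$$
All these ranks exist, since $h-k\ge1$ and $h+k\le3R\le n-g$. Averaging over $h$ and using (6),
$$\Phi(z,S'(s))\le\delta+\frac{kD}{R}+\frac{\mathrm{Lo}(y,P(s))+\mathrm{Hi}(y,S(s+k))}{2}. \tag{7}$$

After canceling common terms, the lists $(P(s))_{s=0}^W$ and $(S(s))_{s=0}^W$ have at most $k$ terms each. The same holds for $(S(s+k))_{s=0}^W$ and $(S(s))_{s=0}^W$. By Lemma 3(a),
$$\sum_{s=0}^W\mathrm{Lo}(y,P(s))\le\sum_{s=0}^W\mathrm{Lo}(y,S(s))+k\theta D,$$
$$\sum_{s=0}^W\mathrm{Hi}(y,S(s+k))\le\sum_{s=0}^W\mathrm{Hi}(y,S(s))+k\theta D.$$
Averaging (7) over $s$ now shows that $u$'s estimate is at most $y_u^\ell+\delta+kD/R+k\theta D/(W+1)$, as required. ∎

We can now prove the upper bound. We have not tried to optimize the constant.

**Theorem 2.** *If $k<n-2f$ and $2k<n-f$, then there is a protocol that solves consensus and is an $\epsilon$–$(k,f)$-equilibrium with*
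$$\epsilon=3203\,\frac{kf}{n(n-2f)}.$$
*In every context, the probability that it decides 1 is within $3f/n$ of the fraction of agents that prefer 1.*

*Proof.* Use Round with $\eta=1/n^2$. If $k>\Delta/8$, use the naive protocol. The gain is then at most $2f/n+2/n^2\le3f/n\le24kf/(n\Delta)$.

If $k\le\Delta/8$, use the protocol above. We first note that $\theta/\mu\le2/R$. If $\mu=f$, this follows from $\theta\le g/R\le2f/R$. If $\mu=\Delta/4$, it follows from $\theta\le1$ and $R\le\Delta/8$. Also, $W_\ell+1\ge(\mu/8)(3/4)^{\ell-1}$. By Lemma 3 and (4),
$$\delta_L\le kD_0\sum_{j\ge0}\left(\frac{2^{-j}}{R}+\frac{8\theta}{\mu}\left(\frac23\right)^{j}\right)=kD_0\left(\frac2R+\frac{24\theta}{\mu}\right)\le\frac{50kD_0}{R}\le3200\,\frac{kf}{n\Delta}.$$
Moreover, $D_L\le2^{-L}\le1/n^2$. By Lemma 5 and (3), the gain is at most $\delta_L+3/n^2\le3203\,kf/(n\Delta)$.

In both cases, if nobody deviates, every agent supplies Round with a number between the least and the greatest first estimate. If all preferences equal $b$, that number is $b$. So the protocol solves consensus, by Lemma 1(a). By Lemmas 1 and 2, the probability of deciding 1 is within $g/n+\eta\le3f/n$ of the fraction of agents that prefer 1. ∎

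The last guarantee is an asynchronous form of fairness, and it too is optimal up to a constant factor. Indeed, $p(A,\vec v)$ ignores $f$ preferences, so every protocol has error at least $f/(2n)$ in some context.

**Theorem 3.** *If $1\le f<n/2$ and $1\le k<(n-f)/2$, then*
$$\frac19\min\left\{1,\frac{kf}{n(n-2f)}\right\}\ \le\ \epsilon^*(n,f,k)\ \le\ 3203\min\left\{1,\frac{kf}{n(n-2f)}\right\}.$$

*Proof.* If $k<\Delta$, then $kf/(n\Delta)<1$ and $\Delta+2k-2\le3\Delta$, so Theorems 1 and 2 give the result.

If $k\ge\Delta$, then $2\Delta<n-f$, which means that $f/n>1/3$. The minimum therefore lies between $1/3$ and 1. Theorem 1, applied to coalitions of size at most $\Delta$, gives $\epsilon^*\ge f/(3n)>1/9$. Ordinary consensus gives $\epsilon^*\le1$. ∎

### 3.3 An $\epsilon$–$\pi$-Nash Equilibrium for Every Prior

The delays in the proof of Theorem 1 are chosen after the protocol. If the protocol is instead chosen after the prior, it can outwait all likely delays and all likely crashes. Round then keeps it correct in the remaining contexts.

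**Theorem 4.** *Suppose that $k<n-2f$ and $2k<n-f$. For every prior $\pi$ and every $\epsilon>0$, there are a protocol that solves consensus and a set $\Gamma$ of contexts with $\pi(\Gamma)\ge1-\epsilon/2$ such that, in each context in $\Gamma$,*

*(a) no coalition of at most $k$ agents gains more than $\epsilon/2$; and*

*(b) each value is decided with probability within $\epsilon/4$ of the fraction of correct agents that prefer it.*

*In particular, if $n\ge2f+2$, then for all $\pi$ and $\epsilon>0$, some protocol that solves consensus is an $\epsilon$–$\pi$-Nash equilibrium.*

*Proof.* For integers $t_1<t_2<t_3$, consider three conditions on a schedule.

1. Any message sent by a faulty agent is either lost or received within the recipient's first $t_1$ steps.
2. Every agent takes its $t_1$th step before any agent takes its $t_2$th step.
3. Any message sent by a correct agent at its $t_2$th step is received within the recipient's first $t_3$ steps.

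Every schedule satisfies the first condition for all large $t_1$, because faulty agents have only finitely many finite delivery times. Given $t_1$, it satisfies the second for all large $t_2$. Given $t_2$, it satisfies the third for all large $t_3$. By countable additivity, we can choose $t_1,t_2,t_3$ in turn so that each condition fails with probability at most $\epsilon/6$. Let $\Gamma$ be the set of contexts in which all three hold.

In the protocol, each agent sends its preference to everyone as a *vote* at its step $t_2$. At its step $t_3$, it computes the mean of the votes received in its steps $t_1+1,\dots,t_3$, counting one per sender. If there are none, it uses its own preference. It supplies the result to Round, with $\eta=\epsilon/4$. By Lemma 1(a), this solves consensus in every context.

Fix a context in $\Gamma$, and let $\varphi$ be the fraction of correct agents that prefer 1. If nobody deviates, every agent counts exactly the votes of the correct agents. So all inputs to Round equal $\varphi$, and Lemma 1 gives (b).

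Suppose that a coalition preferring 1 deviates. An honest agent still counts votes only from correct agents, and it counts the votes of all correct honest agents. There is at least one such agent, and they include every correct agent that prefers 0. So every honest input is at most $\varphi$. Now (3), with $D=\delta=0$, gives (a).

If $n\ge2f+2$, the hypotheses hold with $k=1$. An agent gains at most $\epsilon/2$ in each context in $\Gamma$ and at most 1 in any other context. Its expected gain is therefore at most $\epsilon$. ∎

The only remaining case in which consensus is solvable is $n=2f+1$. There the conclusion fails. The threshold is the same quorum-intersection threshold that arises in [20] for agents who seek disagreement. The next proof is our only negative result that uses the loss of messages sent before a crash.

**Theorem 5.** *If $n=2f+1$, there is a prior $\pi$ such that no protocol that solves consensus is an $\epsilon$–$\pi$-Nash equilibrium for any $\epsilon<1/2$.*

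*Proof.* Let $\pi$ put probability 1 on a context $\mathit{sync}(B,\vec v)$ in which both preferences occur among the $f+1$ correct agents. Fix a protocol. Some value $b$ is decided with probability at most $1/2$. Let $j\notin B$ prefer $b$, and let $A=N\setminus(B\cup\{j\})$, so $|A|=f$.

Fix $\eta>0$. By Termination and Validity, there is a $T$ such that, in $\mathit{sync}(A,(b,\dots,b))$, agent $j$ decides $b$ by time $T$ with probability at least $1-\eta$. Define a context $\gamma$ as follows.

- The agents in $B$ prefer $b$. The other preferences are as in $\vec v$.
- The agents in $B\cup\{j\}$ step at all times, and those in $A$ step at all times after $T$.
- Messages sent by $B$ to $B\cup\{j\}$ before time $T$ take one time unit. All other messages from $B$ are lost.
- Messages from $j$ to $A$ take $T+1$ time units. All remaining messages take one.

Up to time $T$, the agents in $B\cup\{j\}$ cannot distinguish $\gamma$ from $\mathit{sync}(A,(b,\dots,b))$. So in $\gamma$, the correct agents $A\cup\{j\}$ all decide $b$ with probability at least $1-\eta$.

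In the actual context, $j$ can reproduce $\gamma$. At its first step, it privately simulates $B\cup\{j\}$ for times $1,\dots,T$. Then, at each step $s\ge1$, it simulates its own step at time $T+s$, using the messages just received from $A$, and it sends to $A$ the messages of simulated time $s$. It decides as its simulated self does. The agents in $A$ then see at their step $s$ exactly what they would see at time $T+s$ in $\gamma$. Hence $j$ gains at least $1/2-\eta$, and $\eta$ is arbitrary. ∎

## 4 Discussion

Asynchronous consensus has an unavoidable cost in incentives, and for coalitions smaller than half a quorum we have determined that cost up to a constant factor. It is the product of two ratios. The first, $f/n$, is the share of the preferences that a protocol must be ready to ignore. The second, $k/(n-2f)$, is the share of a quorum intersection that the coalition can occupy. Several of our assumptions deserve comment.

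Our schedules are fixed in advance. This makes the lower bound stronger, and it is needed in our proof of the upper bound, which compares two runs under one schedule. A scheduler that reacts to the agents can in effect collude with them; see [1]. We also assume that agents have no clocks. The lower bound uses this when it reorders two isolated groups, and we do not know the answer for systems with synchronized clocks and unbounded message delays.

Our protocols contain no explicit punishment. Like the protocol of [13], however, they do not promise consensus after a deviation. They rely on agents finding a failure of consensus no better than the other value. We have not considered sequential equilibrium, or the question of which priors admit an exact equilibrium.

The protocol of Section 3.2.3 needs only $O(\log n)$ levels of estimates, but Round runs a setup for every set of $n-f$ agents. We chose it for its short proof and its range of parameters, and an efficient replacement under (2) would be useful. Finally, our upper bounds are for two values and for $k<(n-f)/2$. The proof of Theorem 1 applies to larger sets of values, by restricting the preferences to two of them. Whether its bound is tight for arbitrary preferences over many values, as in leader election, remains open.
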